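# Constant-factor comparison of hierarchical data objects of small degree in time $n^{1+\epsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast two unordered labeled trees can be compared when their distance is the cost of the best super-imposition. Dynamic programming takes quadratic time even on binary trees, and under the Strong Exponential Time Hypothesis no exact algorithm is polynomially faster. We show that for every $\epsilon>0$, a randomized algorithm finds a super-imposition within a constant factor $C(\epsilon)$ of the best in time $O(n^{1+\epsilon})$, provided no node has more than $n^{\delta}$ children, where $\delta=\delta(\epsilon)>0$. The height and shape are arbitrary and labels may repeat. Unmatched nodes cost one, and mismatched labels may be priced by any metric.

Under the same degree bound, we obtain the same time and accuracy for the recursive Earth Mover's Distance between arbitrarily weighted trees, when all nodes of the two trees at a given depth have equal degree. We also show that a degree bound is necessary for the first result when the label metric is given by an oracle.

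## 1 Introduction

Directories, structured documents and nested records are all trees, and in many of them the order of siblings carries no meaning. Two versions of such an object should be compared under the arrangement of siblings that makes them agree best. Finding this arrangement is expensive. To decide how to pair the children of the two roots, one needs the distance between every pair of children, which in turn needs the distance between every pair of grandchildren. In the end every leaf of one tree is compared with every leaf of the other.

Gollapudi and Panigrahy [9] proposed to avoid this work by propagating min-hashes up the trees. Their guarantees assume that no leaf label repeats within a tree and that the height is a small constant. Real hierarchies repeat their labels, and a balanced tree of bounded degree has logarithmic height. We return to the question behind their work: can two such trees be compared, with a provable guarantee, in little more time than it takes to read them? We show that they can, up to a constant factor, when the degrees are small.

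### 1.1 Related Work

The cost of the best super-imposition is the unordered form of Selkow's top-down edit distance [16]. For unlabeled trees, computing it amounts to finding a largest common rooted subtree. The exact algorithm solves a matching problem for each pair of nodes, as in Matula's work [12]. Abboud et al. [1] showed that time $n^{2-\Omega(1)}$ would refute the Strong Exponential Time Hypothesis, already for binary trees of logarithmic height. The weighted measure of [9] replaces matchings by Earth Mover's Distances. Closely related recursions define the nested distance between scenario trees [15] and the Tree Mover's Distance [8]. We know of no earlier constant-factor approximation in time $n^{2-\Omega(1)}$ for the unordered top-down distance or for the measure of [9], even on complete binary trees.

Much more is known for ordered data. For string edit distance, Boroujeni et al. [4] and Chakraborty et al. [7] used the triangle inequality to save comparisons. The latter handle substrings with many near neighbors through pivots, and use sampled substrings with few near neighbors to locate the alignment. Koucký and Saks [11] and Brakensiek and Rubinstein [5] iterated this idea to reach time $n^{1+\epsilon}$ for strings that are far apart. Andoni and Nosatzki [2] obtained a constant factor for all strings, and a recent preprint [13] gives an almost-linear approximation scheme. For the edit distance of ordered trees, Hu et al. [10] obtain a factor $(\log n)^{O(1/\epsilon)}$ in time $O(n^{1+\epsilon})$. These algorithms rely on the left-to-right order.

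Our division of work between pivots and samples comes from [7, 11, 5]. Our use of random pivots also follows Thorup and Zwick [17].

### 1.2 Contributions of this study

Fix $0<\epsilon<1$ and consider two trees with $n$ nodes in total and degree at most $n^\delta$, for a suitable $\delta=\Omega(\epsilon^2)$. Our main result, Theorem 3, is a randomized algorithm that finds a super-imposition of cost at most $C$ times the optimum in time $O(n^{1+\epsilon})$. Unmatched nodes have unit cost, and nothing is assumed about the height, the shape or the labels. There is no additive error, so the guarantee also holds for trees that are nearly identical. The constant is large: $C=2^{2^{O(1/\epsilon^2)}}$.

Theorem 2 estimates the weighted distance of [9] within the same bounds, for trees in which the degree of a node is determined by its depth. Theorem 4 shows that $\Omega(n\Delta)$ label comparisons are needed for the top-down distance at degree $\Delta$ when the label metric is an oracle.

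Both algorithms rest on one procedure for objects built in $k$ layers with branching $B$. It lowers the overhead of dynamic programming from about $B^{k}$ to $B^{O(\sqrt k)}$ (Theorem 1). The procedure samples each part of an object in proportion to the error that its pivot causes, which makes the total error multiplicative at every scale of distance. To handle trees of arbitrary height, we use min-hashes to cut them into a constant number of layers, so that similar subtrees tend to be cut at the same depths.

## 2 Models and Definitions

Trees are rooted and unordered, and we identify a node with the subtree rooted at it. The *size* $s(u)$ is the number of nodes in that subtree. The *depth* of a node is its distance from the root, and its *degree* is its number of children. Every node counts as its own ancestor and descendant. A set of nodes is *closed* if it contains all ancestors of its members.

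Every node has a label from a pseudometric space. We write $\lambda(u,v)$ for the distance between the labels of $u$ and $v$. Evaluating $\lambda$, performing an arithmetic operation and drawing a random number each take unit time. Constant factors in running times may depend on $\epsilon$ and $k$. Constants hidden in exponents are absolute.

**Definition 1** ([6]). *Give the elements of a universe independent uniform values in $[0,1]$. The min-hash of a finite nonempty set is its element of least value. Two sets $A,A'$ have the same min-hash with probability $|A\cap A'|/|A\cup A'|$.*

**Definition 2.** *The Earth Mover's Distance between probability vectors $(a_i)$ and $(b_j)$ under costs $c_{ij}$ is the minimum of $\sum_{ij}f_{ij}c_{ij}$ over all flows $f\ge0$ with row sums $a_i$ and column sums $b_j$.*

This minimum can be computed with a number of arithmetic operations polynomial in the lengths of the two vectors [14].

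## 3 Distance measures for trees

**Definition 3** (top-down distance). *A super-imposition of trees $X$ and $Y$ is a parent-preserving bijection between a closed set of nodes of $X$ and a closed set of nodes of $Y$. It may be empty. Its cost is the number of unmatched nodes in the two trees, plus the sum of $\lambda(u,v)$ over the matched pairs. The least cost is $\mathrm{td}(X,Y)$.*

In a *weighted* tree, the children of each internal node carry nonnegative weights that sum to one.

**Definition 4** (recursive Earth Mover's Distance). *Consider weighted trees whose leaves all have the same depth. For leaves, let $\mathrm{em}(u,v)=\lambda(u,v)$. For internal nodes of equal depth, let $\mathrm{em}(u,v)$ be $\lambda(u,v)$ plus the Earth Mover's Distance between their weighted sets of children, under the costs $\mathrm{em}$.*

The distance of [9] is the case in which internal nodes share one label and distinct leaf labels are at distance one.

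**Lemma 1.** *The composition of two super-impositions is a super-imposition whose cost is at most the sum of their costs. Both $\mathrm{td}$ and $\mathrm{em}$ satisfy the triangle inequality.*

*Proof.* Let $M_1$ map $X$ to $Y$ and let $M_2$ map $Y$ to $Z$. Their composition preserves parents and has a closed domain and range. A node of $X$ that it leaves unmatched is either unmatched by $M_1$, or sent by $M_1$ to a node unmatched by $M_2$. The symmetric statement holds for $Z$. Label costs obey the triangle inequality for $\lambda$. This proves the first claim, and with it the claim for $\mathrm{td}$.

The claim for $\mathrm{em}$ follows by induction on height, because the Earth Mover's Distance over a pseudometric is a pseudometric. □

## 4 Estimation algorithms for hierarchies with few layers

We first isolate the properties that the algorithm uses. One may think of a piece below as a subtree, and of its parts as its descendants many levels down.

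**Definition 5.** *A $(k,B)$-hierarchy is a finite set of pieces. Each piece $x$ has a size $s(x)\ge1$, a weight $w(x)\ge0$, a type, and a set $P(x)$ of pieces called its parts. A piece is a part of at most one piece, its owner. Each type has a rank in $\{1,\dots,k\}$ and a pseudometric $d$ on its pieces. We require the following.*

- **(H1)** *The parts of $x$ have smaller rank than $x$ and total size at most $s(x)$. At most $B$ of them have any one type. Sizes within a type differ by a factor of at most two.*

- **(H2)** *Let $x,y$ have the same type, and let $D$ be a table indexed by the pairs of equal type in $P(x)\times P(y)$. In time $B^{O(1)}s(x)$ we can compute a number $\Phi_{xy}(D)$ with the following property. If $\alpha\ge1$, $e\ge0$ and $d(u,v)\le D(u,v)\le\alpha d(u,v)+e(u)$ for all these pairs, then*
$$d(x,y)\le\Phi_{xy}(D)\le\alpha d(x,y)+\sum_{u\in P(x)}w(u)e(u).$$

- **(H3)** *Let $\mathrm{gap}(u,y)$ be the least distance from $u$ to a part of $y$ of the same type as $u$. If $y$ has no such part, let it be the greatest distance from $u$ to any piece of its type. For $x,y$ of the same type,*
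$$\sum_{u\in P(x)}w(u)\,\mathrm{gap}(u,y)\le3\,d(x,y).$$

Thus (H2) says that estimates for the parts yield an estimate for the whole. Condition (H3) says that two pieces can be close only if the parts of one have close partners in the other. For a set $Z$ of pieces, write $s(Z)$ for its total size and $|Z|$ for its cardinality.

### 4.1 Pivots alone do not work

Suppose we want all distances within a batch $Z$ of $K$ pieces, which together have $KB$ parts. Covering all pairs of parts takes about $B^2$ batches of $K$ parts, of total size about $B\,s(Z)$. This loses a factor $B$ in every layer.

We could instead choose $K$ parts as *pivots*, compute only their distances to all parts, and route every other comparison through a pivot. These batches have total size $O(s(Z))$. But suppose that the parts come in identical twins, with all other distances equal to one, and that $x$ and $y$ are identical. Most parts of $x$ have no pivot at distance zero, so the estimate for $d(x,y)=0$ is positive.

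The example suggests a repair. The distances from a single part of $x$ reveal its twin, and hence reveal $y$. We can then compare $x$ with $y$ separately. We call such a part a *probe*.

### 4.2 Using pivots and probes in each layer

Fix $k$. We are given two pieces of the same type, of total size at most $n$, where $n\le B^k$ and $B$ is an integer. Set
$$\kappa=\lceil\sqrt k\,\rceil,\qquad K=2B^{2\kappa+1},\qquad \ell=\lceil ak\log_2B\rceil,$$
where $a$ is a large absolute constant. Increasing $B$ preserves Definition 5. We may therefore assume that $B$ exceeds a constant depending on $k$, so that
$$72\ell\le B^{1/\kappa}\qquad\text{and}\qquad 9\ell^2\le B.\tag{1}$$

Algorithm 1 takes a set $Z$ of at most $K$ pieces of one type. It returns an estimate $\tilde d(x,y)$ for every ordered pair in $Z$.

It uses a subroutine $\mathrm{Rows}(R,U)$, where $R\subseteq U$ are sets of pieces of one type. The subroutine splits each of $R$ and $U$ into as few blocks of at most $K/2$ pieces as possible. It calls Algorithm 1 on the union of each block of $R$ with each block of $U$, and returns the resulting estimates on $R\times U$.

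**Algorithm 1** $\mathrm{Estimate}(Z)$

1. For each type $\tau$ that occurs among the parts of members of $Z$, let $U_\tau$ be the set of these parts of type $\tau$. Call $\tau$ *crowded* if $|U_\tau|>K$.
2. For each $\tau$ that is not crowded, fill in $D$ on $U_\tau\times U_\tau$ by calling $\mathrm{Estimate}(U_\tau)$. Set $t(u)\leftarrow0$ for $u\in U_\tau$.
3. For each crowded $\tau$:
   - Draw $K$ independent uniform samples from $U_\tau$. Let $R_\tau$ be the set of these pivots, and let $E\leftarrow\mathrm{Rows}(R_\tau,U_\tau)$.
   - For $u\in U_\tau$, let $p(u)$ be a pivot $p$ minimizing $E(p,u)$, and set $t(u)\leftarrow E(p(u),u)$.
   - For $u,v\in U_\tau$, set $D(u,v)\leftarrow t(u)+E(p(u),v)$.
4. Set $\tilde d(x,y)\leftarrow\Phi_{xy}(D)$ for all $x,y\in Z$.
5. For each $x\in Z$, let $W(x)=\sum_{u\in P(x)}w(u)t(u)$. If $W(x)>0$, draw $\ell$ independent probes from $P(x)$, choosing $u$ with probability $w(u)t(u)/W(x)$.
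6. For each crowded $\tau$, let $R'_\tau$ be the set of probes of type $\tau$, and let $E'\leftarrow\mathrm{Rows}(R'_\tau,U_\tau)$.
7. For each $x\in Z$ and each probe $u$ of $x$, say of type $\tau$, take the $B\ell$ pieces $v\in U_\tau$ with the least $E'(u,v)$. For the owner $y$ of each, call $\mathrm{Estimate}(\{x,y\})$, and replace $\tilde d(x,y)$ by the new estimate if it is smaller.
8. Return $\tilde d$.

A *pair call* is a call with $|Z|\le2$. It has no crowded type, since $2B\le K$, so it draws no probes and makes only calls of lower rank. The recursion therefore terminates. We bound its running time first and its error next.

#### 4.2.1 Upper bound on the running time

**Lemma 2.** *There is an $A=B^{O(\kappa)}$ such that, for all random choices, a call on a set $Z$ of rank $c$ takes time at most*
$$T_c(Z)=A\,B^{2c/\kappa}\,|Z|^{1/\kappa}\,s(Z).$$

*Proof.* We use induction on $c$, treating pair calls first within each rank. We divide the work into three parts and bound each by $T_c(Z)/3$.

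*Work outside recursive calls.* There are at most $s(Z)$ parts, and each $U_\tau$ has at most $KB$ members. By (H2), this work is at most $(KB)^{O(1)}s(Z)$. We choose $A$ so that it is at most $A\,s(Z)/3$.

*Calls of lower rank.* Let $\tau$ be crowded. Then $\mathrm{Rows}(R,U_\tau)$ makes at most $\lceil2|R|/K\rceil\cdot3|U_\tau|/K$ calls. By (H1), each is on a set of total size at most $2K\,s(U_\tau)/|U_\tau|$. Together these sets have size at most $6\lceil2|R|/K\rceil\,s(U_\tau)$.

Since $|R_\tau|\le K$ and $|R'_\tau|\le K\ell$, the calls in steps 2, 3 and 6 have total size at most $24\ell\,s(Z)$. Each is on a subset of some $U_\tau$, and so on at most $B|Z|$ pieces. By induction and (1), their time is at most
$$A\,B^{2(c-1)/\kappa}\,(B|Z|)^{1/\kappa}\cdot24\ell\,s(Z)=\frac{24\ell}{B^{1/\kappa}}\,T_c(Z)\le\frac{T_c(Z)}3 .$$

*Calls in step 7.* These occur only if some type is crowded. In that case $|Z|>K/B=2B^{2\kappa}$, so $|Z|^{1/\kappa}>2^{1/\kappa}B^2$. Each $x\in Z$ causes at most $B\ell^2$ pair calls, each of total size at most $3s(x)$. By the bound for pair calls and (1), their time is at most
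$$A\,B^{2c/\kappa}\,2^{1/\kappa}\cdot3B\ell^2\,s(Z)\le\frac{3\ell^2}{B}\,T_c(Z)\le\frac{T_c(Z)}3 .$$
Adding the three bounds gives $T_c(Z)$. □

The factor $|Z|^{1/\kappa}$ records why step 7 is affordable. A pair call descends through about $2\kappa$ layers before any type becomes crowded. The extra comparisons are therefore paid for only once in that many layers.

#### 4.2.2 Upper bound on the error

Every estimate is at least the true distance, whatever the random choices. This follows by induction from (H2) and the inequality
$$t(u)+E(p(u),v)\ge d(u,p(u))+d(p(u),v)\ge d(u,v).$$

For the other direction, define $\alpha_1=1$ and $\alpha_c=13\alpha_{c-1}^3$. Pieces of rank one have no parts, so calls of rank one are exact by (H2).

Consider a call of rank $c\ge2$ and put $\alpha=\alpha_{c-1}$. For $u\in U_\tau$ with $\tau$ crowded, let $r(u)$ be the $(B\ell)$-th smallest of the true distances $d(u,v)$, $v\in U_\tau$. Say that $y\in Z$ *serves* $u$ if
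$$\mathrm{gap}(u,y)<r(u)/\alpha .$$
In that case $y$ has a part $v\in U_\tau$ with $d(u,v)<r(u)/\alpha$, because a piece with no part of type $\tau$ has gap at least $r(u)$. Serving depends only on true distances and not on the random choices of the call.

The call is *good* if both of the following hold.

- **(G1)** Every part $u$ of a crowded type has a pivot within distance $r(u)$.
- **(G2)** For all $x,y\in Z$, if the parts of $x$ served by $y$ contribute more than half of $W(x)$, then $y$ serves some probe of $x$.

Calls of rank one are good by convention.

**Lemma 3.** *Conditioned on everything before it, a call fails to be good with probability at most $(n+K^2)2^{-\ell}$.*

*Proof.* At least $B\ell$ of the at most $KB$ members of $U_\tau$ are within distance $r(u)$ of $u$. All $K$ samples miss them with probability at most $(1-\ell/K)^K\le e^{-\ell}$. The members of $Z$ have equal rank and descend from the two input pieces, so $s(Z)\le n$ by (H1). Hence there are at most $n$ choices of $u$.

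The values $t(u)$ are fixed before the probes are drawn. If the premise of (G2) holds for $(x,y)$, each probe of $x$ is served by $y$ with probability greater than $1/2$. So (G2) fails for that pair with probability at most $2^{-\ell}$. There are at most $K^2$ pairs. □

**Lemma 4.** *If all calls are good, a call of rank $c$ returns $\tilde d(x,y)\le\alpha_c\,d(x,y)$ for all $x,y\in Z$.*

*Proof.* Let $c\ge2$. By induction, all calls of lower rank are accurate within the factor $\alpha=\alpha_{c-1}$. A pair call of rank $c$ has no crowded type, so it is also accurate within $\alpha$, by (H2) with $e=0$.

In a general call, consider $u,v$ of a crowded type. Since $d(p(u),u)\le t(u)$,
$$D(u,v)\le t(u)+\alpha\bigl(d(p(u),u)+d(u,v)\bigr)\le\alpha d(u,v)+2\alpha t(u).$$
The final bound also holds for the other types, where $t(u)=0$. Hence (H2) gives
$$\tilde d(x,y)\le\alpha d(x,y)+2\alpha W(x).\tag{2}$$

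*Case 1: the parts served by $y$ contribute at most half of $W(x)$.* Let $u\in P(x)$ be of a crowded type and not served by $y$. By (G1),
$$t(u)\le\alpha r(u)\le\alpha^2\,\mathrm{gap}(u,y).$$
Such parts contribute at least half of $W(x)$, so (H3) gives $W(x)\le6\alpha^2d(x,y)$. By (2),
$$\tilde d(x,y)\le(\alpha+12\alpha^3)\,d(x,y)\le\alpha_c\,d(x,y).$$

*Case 2: they contribute more than half.* By (G2), there are a probe $u$ of $x$ and a part $v$ of $y$ with $d(u,v)<r(u)/\alpha$. Then $E'(u,v)<r(u)$. Since $E'\ge d$, fewer than $B\ell$ pieces $v'$ satisfy $E'(u,v')<r(u)$. So step 7 selects $v$, however ties are broken. It then makes a pair call on $\{x,y\}$, which gives $\tilde d(x,y)\le\alpha d(x,y)$. □

By Lemma 2, the whole computation takes time $nB^{O(\kappa+k/\kappa)}=nB^{O(\sqrt k)}$. In particular it makes at most $B^{O(k)}$ calls. By Lemma 3, all of them are good with probability at least $1-1/n$ when the constant $a$ is large enough. We have proved the following.

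**Theorem 1.** *Fix $k$. Let $x,y$ be pieces of one type in a $(k,B)$-hierarchy, with $s(x)+s(y)\le n\le B^k$. In time $O(nB^{O(\sqrt k)})$, Algorithm 1 returns a number that is always at least $d(x,y)$. With probability at least $1-1/n$ it is at most $\alpha_k\,d(x,y)$, where $\alpha_k=13^{(3^{k-1}-1)/2}$.*

### 4.3 Connections to the Earth Mover's Distance

Call two trees *level-regular* if all their nodes at a given depth have the same degree. The degree may vary with the depth.

**Theorem 2.** *For every $0<\epsilon<1$ there are $\delta=\Omega(\epsilon^2)$ and $C=2^{2^{O(1/\epsilon^2)}}$ with the following property. Let $X,Y$ be level-regular trees with $n$ nodes in total, degree at most $n^\delta$, and arbitrary weights and labels. In time $O(n^{1+\epsilon})$ we can compute a number that, with probability at least $1-1/n$, lies between $\mathrm{em}(X,Y)$ and $C\,\mathrm{em}(X,Y)$.*

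*Proof.* For an integer $k$ to be chosen, let $\delta=1/k$, $b=\lceil n^{1/k}\rceil$ and $B=b^2$. Select depth zero. After selecting depth $t$, select the first depth at which a node of depth $t$ has at least $b$ descendants, if there is one. It has at most $b^2$ descendants at that depth. Each selection multiplies the width of the trees by at least $b$, so at most $k$ depths are selected.

The pieces are the nodes at the selected depths. The type of a piece is its depth, ranks decrease with depth, and $d=\mathrm{em}$. The parts of $x$ are its descendants at the next selected depth. The weight $w(u)$ of a part is the product of the weights on the path from its owner down to $u$, excluding the owner. Condition (H1) holds by construction.

Let $\Phi_{xy}(D)$ be the result of evaluating Definition 4 with $D$ in place of $\mathrm{em}$ at the next selected depth, or down to the leaves if there is no such depth. Each node of $x$ that is evaluated is paired with fewer than $b$ nodes of $y$, so this takes time $B^{O(1)}s(x)$.

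Choosing a flow for every pair of nodes and expanding the recursion shows that
$$\Phi_{xy}(D)=\min_{(\gamma,\pi)}\Bigl(\gamma+\sum_{u,v}\pi(u,v)D(u,v)\Bigr),$$
over a family of pairs $(\gamma,\pi)$ that does not depend on $D$. Here $\gamma\ge0$ collects the label costs, and $\pi(u,v)$ is the product of the flows between corresponding nodes on the paths to $u$ and $v$. The row constraints on the flows give $\sum_v\pi(u,v)=w(u)$.

The function $\Phi_{xy}$ is monotone and $\Phi_{xy}(d)=d(x,y)$. Evaluating a pair $(\gamma,\pi)$ that is optimal for $d$ at the table $D$ proves (H2). The same pair gives $d(x,y)\ge\sum_uw(u)\,\mathrm{gap}(u,y)$, which proves (H3).

Theorem 1 now gives the factor $\alpha_k$ in time $O(n^{1+O(1/\sqrt k)})$. Take $k$ to be a large constant times $\lceil1/\epsilon^2\rceil$. □

## 5 Estimation algorithms for trees of arbitrary shape

In an unbalanced tree, no small set of depths need divide the tree into narrow layers. It is natural to cut instead where the subtree size passes a threshold $\theta$. This cut is unstable: on a long path, deleting one leaf moves it by one level, even if $\theta$ is random. The resulting pieces have different depths and cannot be matched. We therefore let a min-hash choose the depth of the cut.

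### 5.1 Cutting a tree with one min-hash

Fix an integer $\theta\ge2$. Call a node $u$ *borderline* if $\theta\le s(u)\le2\theta$. A borderline node has at most one borderline child. The borderline nodes thus form maximal vertical paths, which we call *chains*. The top nodes of different chains have disjoint subtrees.

For a chain, define a nonincreasing function of the integer $t\ge-1$ by
$$G(t)=\begin{cases}\theta&\text{if depth $t$ is above the chain,}\\ s(u)-\theta&\text{if $u$ is the node of the chain at depth $t$,}\\ 0&\text{if depth $t$ is below the chain.}\end{cases}$$
The set
$$\{(t,i):t\ge0,\ 1\le i\le G(t-1)-G(t)\}\tag{3}$$
has exactly $\theta$ elements. The *cut* of the chain is the first coordinate of the min-hash of this set. All chains in all trees use the same random values.

For a tree $T$, let $H(T)$ consist of the nodes of size greater than $2\theta$, together with the borderline nodes whose depth is less than the cut of their chain. This set is closed. It contains every node of size at least $2\theta$ and no node of size at most $\theta$, and it does not depend on the labels. The sets (3) have at most $s(T)$ elements in total. By generating random values on demand, we can compute $H(T)$ in time $O(s(T)\log s(T))$.

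**Lemma 5.** *Let $S$ be a nonempty closed subset of $T$ that omits $m$ nodes, regarded as a tree in its own right. The expected number of nodes of $S$ with an ancestor in the symmetric difference $H(S)\,\triangle\,H(T)$ is at most $4m$.*

*Proof.* We can pass from $T$ to $S$ by deleting $m$ leaves one at a time. A node of $S$ in the symmetric difference changes membership in at least one of these steps. It therefore suffices to treat $m=1$.

Deleting a leaf lowers the sizes of its proper ancestors by one. A node whose size falls from $2\theta+1$ to $2\theta$ becomes the top of a chain. It belongs to $H$ in both trees, and it leaves $G$ equal to $\theta$ at its depth. A node whose size falls from $\theta$ to $\theta-1$ leaves the bottom of a chain. It belongs to $H$ in neither tree, and it leaves $G$ equal to zero at its depth. Neither event changes any set (3) for the other nodes.

It remains to consider the ancestors whose old size lies in $[\theta+1,2\theta]$. If there are any, they are consecutive nodes of one chain, say at depths $t_1,\dots,t_2$. The function $G$ of this chain falls by one on that interval. Its set (3) gains one element at depth $t_1$ and loses one at depth $t_2+1$. The min-hash changes with probability $2/(\theta+1)$.

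Only nodes of this chain can change membership, and they have at most $2\theta$ descendants in all. The expectation is at most $4\theta/(\theta+1)<4$. □

### 5.2 From trees to hierarchies

Let $X$ and $Y$ have $n$ nodes in total and degree at most $b=\lceil n^{1/k}\rceil$. For $c=1,\dots,k-1$, construct the set $H_c$ in both trees with threshold $\theta=b^c$. Since $b\ge2$, we have $H_{c+1}\subseteq H_c$.

The *rank* of a node is one plus the number of these sets that contain it. Ranks do not increase from parent to child, and a node $u$ of rank $c$ satisfies
$$b^{c-1}\le s(u)\le2b^c.\tag{4}$$

A node is a *piece* if it is a root or has smaller rank than its parent. Draw one uniform $\sigma\in[0,1)$, and let the *class* of a piece $u$ be $\lfloor\log_2s(u)+\sigma\rfloor$. The *tag* of a node records its rank, whether it is a piece, and its class if it is one.

A super-imposition is *aligned* if it matches only nodes with equal tags. Let $d(u,v)$ be the least cost of an aligned super-imposition of the subtrees $u$ and $v$. A composition of aligned super-impositions is aligned, so $d$ is a pseudometric by Lemma 1.

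**Lemma 6.** *We always have $d(X,Y)\ge\mathrm{td}(X,Y)$, and $\mathbb E[d(X,Y)]\le(1+12k)\,\mathrm{td}(X,Y)$.*

*Proof.* The first claim is immediate. For the second, fix an optimal super-imposition $M$, and let $m\le\mathrm{td}(X,Y)$ be its number of unmatched nodes. The empty super-imposition is aligned, so assume $M$ is not empty.

Call a matched pair *bad* if its ranks differ, or if it consists of two pieces of different classes. Remove every bad pair and all pairs below it. In a remaining pair, the two nodes have equal ranks and so do their parents. Either both are pieces, of the same class, or neither is. So the result is aligned. Each removal raises the cost by at most two.

The domain and range of $M$ are copies of one unlabeled tree $S$. If a pair has different ranks, then for some $c$ its membership in $H_c(X)$ or in $H_c(Y)$ differs from its membership in $H_c(S)$. Apply Lemma 5 to both trees and all thresholds. The expected number of pairs removed because of ranks is at most $4km$.

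Now fix the ranks, and consider a matched pair of pieces $u,v$, named so that $s(u)\le s(v)$. Over the choice of $\sigma$, their classes differ with probability at most
$$\log_2\frac{s(v)}{s(u)}\le\frac{2(s(v)-s(u))}{s(u)} .$$
This removes at most $s(u)$ pairs. The difference $s(v)-s(u)$ is at most the number of unmatched descendants of $v$. Every node has at most $k$ pieces among its ancestors, so the expected number of pairs removed because of classes is at most $2km$.

The expected increase in cost is therefore at most $2(4km+2km)=12km$. □

The *core* of a piece $x$ is the set of its descendants of the same rank. Its *parts* are the children of core nodes that lie outside the core. The *type* of a piece consists of its depth and its tag. All weights $w(u)$ equal one.

**Lemma 7.** *The pieces of $X$ and $Y$, with the distance $d$, form a $(k,2b^2)$-hierarchy.*

*Proof.* *Condition (H1).* Core nodes of $x$ at one depth have disjoint subtrees. By (4), there are at most $2b$ of them. Hence $x$ has at most $2b^2$ parts at any depth. Its parts are disjoint subtrees of smaller rank, and sizes within a class differ by a factor less than two.

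*Condition (H2).* For core nodes $p$ of $x$ and $q$ of $y$ at equal depth, compute from the bottom up
$$F(p,q)=\min\{\,s(p)+s(q),\ \lambda(p,q)+\mu(p,q)\,\}.$$
Here $\mu(p,q)$ is the least cost of a partial matching between the children of $p$ and of $q$. Two core children may be matched at cost $F$, and two parts of equal type may be matched at cost $D$. An unmatched child costs its size.

Put $\Phi_{xy}(D)=F(x,y)$. There are at most $2b\,s(x)$ pairs $(p,q)$, and each takes time $b^{O(1)}$. With $D=d$, this is the exact recursion for aligned super-impositions, so $\Phi_{xy}(d)=d(x,y)$.

Expanding the recursion expresses $\Phi_{xy}(D)$ as a minimum of terms
$$\gamma+\sum_{(u,v)\in N}D(u,v),$$
where $\gamma\ge0$ and $N$ is a matching between parts. The family of pairs $(\gamma,N)$ does not depend on $D$. The lower bound in (H2) follows by monotonicity. The upper bound follows by taking the term that is optimal for $d$.

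*Condition (H3).* Take an optimal aligned super-imposition of $x$ and $y$. If a part $u$ of $x$ is matched, its partner is a part of $y$ of the same type, and the two subtrees contribute at least $\mathrm{gap}(u,y)$ to the cost. If $u$ is unmatched, its subtree contributes $s(u)$. Every piece $v$ of its type satisfies $d(u,v)\le s(u)+s(v)\le3s(u)$, so $\mathrm{gap}(u,y)\le3s(u)$. The contributions of different parts are disjoint, and summing them gives (H3). □

### 5.3 Finding the super-imposition

**Theorem 3.** *For every $0<\epsilon<1$ there are $\delta=\Omega(\epsilon^2)$ and $C=2^{2^{O(1/\epsilon^2)}}$ with the following property. Let $X,Y$ be trees with $n$ nodes in total and degree at most $n^\delta$, with arbitrary height, shape and labels. In time $O(n^{1+\epsilon})$ we can find a super-imposition whose cost, with probability at least $1-1/n$, is at most $C\,\mathrm{td}(X,Y)$.*

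*Proof.* Let $\delta=1/k$. We may assume $n\ge4$, since smaller instances can be solved exactly. Construct the hierarchy of Lemma 7. If the roots have different tags, the empty super-imposition is the only aligned one, and we return it. Otherwise run Algorithm 1 on the two roots with $B=2b^2$, keeping all its tables. By Theorem 1 this takes time $O(n^{1+O(1/\sqrt k)})$.

We turn an estimate into a super-imposition of no greater cost, by induction on rank. Every estimate equals $\Phi_{xy}(D)$ for the table $D$ of some call. Tracing back through $F$ gives the matched core nodes and a matching $N$ between parts. For $(u,v)\in N$, the entry $D(u,v)$ is one of two things. If it is an estimate of lower rank, we recover its super-imposition recursively. If it is a sum of two such estimates through a pivot $p$, we recover both super-impositions, invert the one from $p$ to $u$, and compose them by Lemma 1.

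Since $s(p)\le2\min\{s(u),s(v)\}$, the total size of the subproblems grows by a factor of at most three in each round. There are at most $k$ rounds, so recovery takes time $3^knB^{O(1)}$.

By Lemma 6, Markov's inequality and Theorem 1, the resulting cost is at most
$$2(1+12k)\,\alpha_k\,\mathrm{td}(X,Y)$$
with probability at least $1/2-1/n\ge1/4$. Repeat the whole construction $O(\log n)$ times and keep the cheapest super-imposition. Finally, take $k$ to be a large constant times $\lceil1/\epsilon^2\rceil$. □

### 5.4 Lower bound for large degrees

A bound on the degree cannot be dropped from Theorem 3 in the model of Section 2. The proof hides a matching in the label metric, in the manner of the lower bounds of Bădoiu et al. [3].

**Theorem 4.** *Let $\Delta\ge2$ and let $n$ be a multiple of $2\Delta$. Suppose an algorithm approximates $\mathrm{td}$ within some finite factor, with probability at least $2/3$, on all pairs of trees with $n$ nodes in total and degree at most $\Delta$. If it accesses $\lambda$ only through an oracle, it makes $\Omega(n\Delta)$ queries in the worst case.*

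*Proof.* Let $m=n/(2\Delta)$ and $q=\Delta-1$. Each tree is a path of $m$ nodes with $q$ leaves attached to every path node. The path nodes share one label, and all leaves have distinct label names.

At each depth, a uniformly random bijection pairs the leaves of $X$ with those of $Y$. In the first instance, paired labels are at distance zero and all other distinct labels are at distance one. Then $\mathrm{td}=0$. In the second instance, one uniformly chosen hidden pair is reset to distance one. Then $\mathrm{td}\ge1$.

Let $j=\lceil mq/10\rceil$, and suppose the algorithm makes at most $Q\le jq/100$ queries. We may assume that it queries only pairs of distinct labels and never repeats a pair. Fix its coins. Its run on the first instance, up to the $j$-th answer zero, is determined by the positions of these answers. Each choice of positions specifies $j$ hidden pairs. Since $q(q-1)\cdots(q-i+1)\ge(q/e)^i$ for $i\le q$, they are all present with probability at most $(e/q)^j$. The algorithm therefore finds $j$ hidden pairs with probability at most
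$$\binom Qj\Bigl(\frac eq\Bigr)^j\le\Bigl(\frac{e^2Q}{jq}\Bigr)^j<\frac1{10}.$$

If it finds fewer, it queries the reset pair with probability less than $1/10$. So its runs on the two instances coincide with probability greater than $4/5$. But it must output zero with probability at least $2/3$ on the first instance and at most $1/3$ on the second, a contradiction. Hence $Q>mq^2/1000=\Omega(n\Delta)$. □

## 6 Conclusions

Two unordered trees of degree at most $n^{\delta(\epsilon)}$ can be super-imposed within a constant factor of the optimum in time $O(n^{1+\epsilon})$, whatever their height and however their labels repeat. The same procedure estimates the recursive Earth Mover's Distance between level-regular weighted trees of such degree.

Three questions remain open. Theorem 4 does not apply to explicit labels that are compared for equality, and we do not know whether the degree bound can be removed for them. We have not handled weighted trees of irregular shape, where a large subtree can be close to a small one. Finally, our factor is doubly exponential in $1/\epsilon^2$, and we do not know whether one absolute constant can be achieved for every $\epsilon$.

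## References

[1] A. Abboud, A. Backurs, T. D. Hansen, V. Vassilevska Williams, and O. Zamir. Subtree isomorphism revisited. *ACM Transactions on Algorithms*, 14(3), 2018.

[2] A. Andoni and N. S. Nosatzki. Edit distance in near-linear time: it's a constant factor. In *Proc. FOCS*, 2020.

[3] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. In *Proc. ICALP*, 2005.

[4] M. Boroujeni, S. Ehsani, M. Ghodsi, M. Hajiaghayi, and S. Seddighin. Approximating edit distance in truly subquadratic time: quantum and MapReduce. In *Proc. SODA*, 2018.

[5] J. Brakensiek and A. Rubinstein. Constant-factor approximation of near-linear edit distance in near-linear time. In *Proc. STOC*, 2020.

[6] A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *Journal of Computer and System Sciences*, 60(3):630–659, 2000.

[7] D. Chakraborty, D. Das, E. Goldenberg, M. Koucký, and M. Saks. Approximating edit distance within constant factor in truly sub-quadratic time. In *Proc. FOCS*, 2018.

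[8] C.-Y. Chuang and S. Jegelka. Tree Mover's Distance: bridging graph metrics and stability of graph neural networks. In *Proc. NeurIPS*, 2022.

[9] S. Gollapudi and R. Panigrahy. The power of two min-hashes for similarity search among hierarchical data objects. In *Proc. PODS*, 2008.

[10] B. Hu, T. Kociumaka, J. Nogler, and B. Saha. Tree edit distance: near-linear-time approximate, sublinear, and dynamic. arXiv:2610.22250, 2026.

[11] M. Koucký and M. Saks. Constant factor approximations to edit distance on far input pairs in nearly linear time. In *Proc. STOC*, 2020.

[12] D. W. Matula. Subtree isomorphism in $O(n^{5/2})$. *Annals of Discrete Mathematics*, 2:91–106, 1978.

[13] OpenAI. An almost-linear approximation scheme for edit distance. Preprint, github.com/openai/math, 2026.

[14] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41(2):338–350, 1993.

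[15] G. Ch. Pflug and A. Pichler. A distance for multistage stochastic optimization models. *SIAM Journal on Optimization*, 22(1):1–23, 2012.

[16] S. M. Selkow. The tree-to-tree editing problem. *Information Processing Letters*, 6(6):184–186, 1977.

[17] M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1):1–24, 2005.
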